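# Sampled Alternating Least Squares Can Climb: Linear Error Accumulation via Gear Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Leverage score sampling makes each step of alternating least squares (ALS) for tensor CP decomposition cheap, and the error of one sampled step is well understood. We ask whether the errors of successive steps add up, or whether later steps repair them. We show that they can add up at nearly the largest possible rate. For the SPALS algorithm with $m$ samples per step, the worst-case increase of the loss after $t\le m$ sweeps, at rank at most $\log_2t$, is $t/m$ times the squared norm of the tensor, up to powers of $\log t$. After $\tilde O(m)$ sweeps the increase can be a constant fraction of that squared norm. Linear accumulation also occurs, for polynomially many sweeps, in the later relative-error algorithms, including those that use exact leverage scores. In our examples the rank-one components mesh like gears: sampling noise turns the smallest one, and the largest one is slowly driven uphill.

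## 1 Introduction

The CANDECOMP/PARAFAC (CP) decomposition approximates a tensor $\mathcal T$ by a sum of $R$ rank-one tensors, and is usually computed by ALS [10]. Each ALS step is a regression whose design matrix is a Khatri-Rao product. The SPALS algorithm of Cheng, Peng, Perros and Liu [5] samples a few rows of this regression and loses at most $\epsilon\|\mathcal T\|^2$ against the exact step. Later work obtained relative error [11] and reduced the sample size to $\tilde O(R/\epsilon)$ [2, 14].

These guarantees concern a single step, whereas ALS is run for many. Cheng et al. remark, without proof, that their errors do not build up because later iterations correct them. The remark is plausible: the SPALS step is unbiased, and each noisy factor is discarded and recomputed one sweep later. If it held in general, a sample size polynomial in $R/\epsilon$ would serve for runs of any reasonable length.

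We show that it fails in the worst case. Our contributions are as follows:

1. We construct third-order *gear tensors*, on which ALS converts a rotation of the smallest component into an exponentially slower rotation of the largest one.

2. For all large $R$ and $m\ge C_0 2^R$, SPALS on such a tensor raises the loss by $2^R\|\mathcal T\|^2/(100m)$ within $\mathrm{poly}(R)\,2^R$ sweeps. Up to powers of $R$, this is the sum of the error bounds of all the steps. A sample size that prevents accumulation must therefore be exponential in the rank.

3. We prove the same bound, for $m\ge2^{C_0R}$, for the relative-error algorithms CP-ARLS-LEV [11] and STS-CP [2].

Section 2 defines the algorithms. Section 3 constructs the gear tensors and analyzes ALS on them. Section 4 shows that sampling drives the gears. Section 5 reviews earlier work, and Section 6 discusses the scope of the results.

## 2 Notation and Background

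We identify $\mathcal T\in\mathbb R^{n\times n\times n}$ with a trilinear form. Its Frobenius and spectral norms are $\|\mathcal T\|$ and $\|\mathcal T\|_\sigma$.

**Alternating Least Squares** The loss is $f=\|\mathcal T-[\![\mathbf A,\mathbf B,\mathbf C]\!]\|^2$. A *sweep* updates modes 1, 2, 3 in turn, and $f_t$ is the loss after $t$ sweeps. In any step, $b_r,c_r$ denote the columns of the two fixed factors, and $\mathcal T(\cdot,b_r,c_r)$ is the contraction with them. Their Khatri-Rao product $\mathbf X$ has rows $X_\alpha$, indexed by pairs $\alpha=(j,k)$, and $\mathbf t_\alpha$ is the corresponding fiber of $\mathcal T$. The exact update is $\mathbf M\mathbf\Gamma^+$, where $\mathbf M=\sum_\alpha\mathbf t_\alpha X_\alpha$ and $\mathbf\Gamma=\mathbf X^\top\mathbf X$.

**Sampled Steps** Let $q$ be either the normalized leverage scores of $\mathbf X$, or the product of the normalized leverage scores of the two fixed factors. Draw $\alpha_1,\dots,\alpha_m$ independently from

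$$p_\alpha=(1-\beta)q_\alpha+\beta\,\|\mathbf t_\alpha\|^2/\|\mathcal T\|^2. \tag{1}$$

The update is $\hat{\mathbf M}\hat{\mathbf\Gamma}^+$, where $\hat{\mathbf M}=\frac1m\sum_i\mathbf t_{\alpha_i}X_{\alpha_i}/p_{\alpha_i}$. The matrix $\hat{\mathbf\Gamma}$ is either $\mathbf\Gamma$ or the sampled Gram matrix $\frac1m\sum_iX_{\alpha_i}^\top X_{\alpha_i}/p_{\alpha_i}$.

| Algorithm | $\beta$ | $q$ | $\hat{\mathbf\Gamma}$ |
|---|---|---|---|
| SPALS [5] | in $(0,1)$ | product | exact |
| CP-ARLS-LEV, random version [11] | $0$ | product | sampled |
| STS-CP [2] | $0$ | exact | sampled |

When $\hat{\mathbf\Gamma}$ is invertible, rescaling the fixed columns does not affect the fitted tensor, so we take them to be unit vectors. Both choices of $q$ then satisfy

$$q_\alpha\ge X_{\alpha r}^2/R^2\quad\text{for every } r. \tag{2}$$

**Proposition 2.1.** *SPALS satisfies $\mathbb Ef_t\le f_0+3tR\|\mathcal T\|^2/(\beta m)$.*

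*Proof.* Let $\tau_\alpha$ be the leverage scores of $\mathbf X$. By the Pythagorean theorem, the expected loss of a sampled step exceeds that of the exact step by at most $\frac1m\sum_\alpha\tau_\alpha\|\mathbf t_\alpha\|^2/p_\alpha\le R\|\mathcal T\|^2/(\beta m)$. The exact step does not increase the loss. $\square$

**Concentration** Let $Y_1,\dots,Y_L$ be martingale differences in a Euclidean space, with norms at most $B$ and conditional second moments at most $V$. The Bernstein inequality of [15] states that, with probability at least $1-2e^{-y}$,

$$\Big\|\sum_iY_i\Big\|=O\big(\sqrt{LVy}+By\big). \tag{3}$$

## 3 Gear Tensors

We first build a tensor on which rank-one ALS has an attracting circle of fixed points. We then mesh copies of it at geometrically decreasing scales and derive their motion.

Throughout, $r_0$ is a large constant depending only on $\beta$, the integer $N$ is large in terms of $r_0$, and $m\ge2^N$. Implied constants depend only on $\beta$. The notation $o(1)$ refers to $N\to\infty$, uniformly in $m$.

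### 3.1 A Single Gear

Write vectors in $\mathbb R^5$ as $u=(x,y,z)\in\mathbb R\times\mathbb C\times\mathbb C$. Define a symmetric tensor $\mathcal G$ and a circle $v$ by

$$\mathcal G(u,u,u)=\tfrac{\sqrt3}2\big(x^3+x|y|^2+2x|z|^2+2\,\mathrm{Re}(y^2\bar z)\big),\qquad v(\theta)=\tfrac1{\sqrt3}(1,e^{i\theta},e^{2i\theta}).$$

The *phase* of a unit vector near the circle is the parameter of the nearest point on it.

**Lemma 3.1.** *Let $b,c$ be unit vectors within a small distance $\delta$ of the circle, whose phases differ by at most $\delta$ and have mean $\theta$. Then $\mathcal G(\cdot,b,c)=v(\theta)+e+O(\delta^2)$, where $e\perp v(\theta),v'(\theta)$ and $\|e\|\le2\delta/3$.*

*Proof.* The rotations $(x,y,z)\mapsto(x,e^{i\phi}y,e^{2i\phi}z)$ preserve $\mathcal G$, so assume $\theta=0$. On real and imaginary parts respectively, $\mathbf S=\mathcal G(v,\cdot,\cdot)$ acts by

$$\frac16\begin{pmatrix}3&1&2\\1&3&2\\2&2&2\end{pmatrix}\quad\text{and}\quad\frac16\begin{pmatrix}-1&2\\2&2\end{pmatrix}.$$

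Thus $\mathbf Sv=v$ and $\mathbf Sv'=v'/2$, and the other eigenvalues are $0,\pm1/3$. We have $\mathcal G(\cdot,b,c)=v+\mathbf S(b+c-2v)+O(\delta^2)$. Up to $O(\delta^2)$, the vector $b+c-2v$ is orthogonal to $v,v'$ and has norm at most $2\delta$. $\square$

### 3.2 The Gear Train

For $r\ge r_0$ put

$$\kappa_r=r^{-8},\qquad w_r=r^{26},\qquad\rho_r^2=w_r2^{-r}.$$

Split the coordinates of each mode into copies $I_{r_0},\dots,I_{N-1}$ of $\mathbb R^5$ and a block $I_N=\{1,\dots,h\}$, where $h$ is the least power of two with $h\ge m^4$. Let $\phi_j=2\pi j/h$. The *$y$-plane* of $I_N$ is the isometric image $y\mapsto\sqrt{2/h}\,(\mathrm{Re}(ye^{-i\phi_j}))_j$ of $\mathbb C$. Its *$x$-axis* is spanned by the all-ones vector.

**Gears** For $r_0\le r<N$, let the isometry $\iota_r$ be the inclusion of $\mathbb R^5$ as $I_r$, with one change:

- In modes 1 and 2, $z$ is sent to $\sqrt{1-\kappa_r^2}\,z$ in $I_r$ plus $\kappa_rz$ in the $y$-plane of $I_{r+1}$.
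- In mode 3, $x$ is sent to $\sqrt{1-\kappa_r^2}\,x$ in $I_r$ plus $-\kappa_rx$ on the $x$-axis of $I_{r+1}$.

Let $E_r$, $\mathcal G_r$ and $v_r(\theta)$ be the images of $\mathbb R^5$, $\mathcal G$ and $v(\theta)$. For $r=r_0$ only, we first add to $\mathcal G$ the *load*

$$(a,b,c)\mapsto\frac{6\sqrt3}{w_{r_0}}\,(x_b\,\mathrm{Re}\,y_a+x_a\,\mathrm{Re}\,y_b)\,x_c .$$

Its value on the circle is $4\cos\theta/w_{r_0}$.

**Motor** Let $E_N$ be the $y$-plane of $I_N$ in modes 1 and 2, and its $x$-axis in mode 3. On these spaces put $\mathcal G_N(a,b,c)=\langle a,b\rangle c$. Let $v_N(\theta)$ be $e^{i\theta}$ in modes 1 and 2, and $1$ in mode 3.

**Idle Component** In Section 4.2 only, there is one more index, $r=0$. The space $E_0$ is spanned by $v_0=((-1)^j/\sqrt h)_{j\in I_N}$, and we set $\mathcal G_0=v_0^{\otimes3}$, $\rho_0=m^{1/8}$ and $\kappa_0=\kappa_{r_0}$.

**Background** Let $\mathbf H$ be an $h\times h$ Hadamard matrix and let $1\le J\le\sqrt m$. The tensor $\mathcal B$ is supported on $I_N^3$, and its mode-1 fiber $(j,k)$ is $(J/h)H_{jk}\,e^{i(\phi_j-\pi/4)}\in E_N$. Then $\|\mathcal B\|=J$, the fibers in every mode have norm at most $\sqrt2J/h$, and $\|\mathcal B\|_\sigma\le J/\sqrt h\le m^{-3/2}$. The background has almost no effect on exact ALS, but it generates sampling noise.

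Our tensor is

$$\mathcal T=\sum_r\rho_r\mathcal G_r+\mathcal B .$$

We fit one component for each index $r$, so $R=N-r_0+1$, plus one if the idle component is present. Component $r$ starts with weight $\rho_r$ and columns $v_r(0)$.

Call $r,s\in[r_0,N]$ *linked* if $|r-s|=1$. Let $E_{N+1}$ be the orthogonal complement of $E_N$ (and $E_0$, if present) in $\mathbb R^{I_N}$, and put $\mathcal G_{N+1}=0$. Distinct unlinked spaces are orthogonal. For linked ones,

$$\langle v_r(\theta),v_{r+1}(\theta')\rangle=\begin{cases}\kappa_r\gamma_r\cos(\theta'-2\theta)&\text{in modes 1 and 2},\\-\kappa_r\gamma_r+O(\kappa_r^3)&\text{in mode 3},\end{cases}\tag{4}$$

where $\gamma_r=1/3$, except that $\gamma_{N-1}=1/\sqrt3$. Every fiber, and hence every updated column, lies in $\bigoplus_sE_s$. We write $P_s$ for the orthogonal projection onto $E_s$.

To measure leakage between components, define $\omega_{rs}(d)=\omega_{sr}(d)=\kappa_s^d\rho_s/\rho_r$ for $r\le s$. The $\kappa_l$ are nonincreasing with sum at most $1/r_0$, and the $\rho_l$ decay geometrically. Hence, for $1\le d\le d'\le2$,

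$$\sum_l\omega_{sl}(d)\omega_{lr}(d')\le\frac{\omega_{sr}(d)}{r_0},\qquad\frac{\rho_s}{\rho_r}\,\omega_{sr}(1)^2\le\omega_{sr}(2),\qquad\sum_s\omega_{sr}(d)=O(\kappa_r^d).\tag{5}$$

The first sum is $O(\kappa_r^{d+d'})$ when $s$ equals $r$ or is linked to it.

**Definition 3.2** (Regular State). *The factors are* regular *if the following hold.*

1. *In every mode, the unit column $u_r$ equals $\sum_su_{sr}$ with $u_{sr}\in E_s$ and $\|u_{sr}\|\le2\omega_{sr}(3/2)$ for $s\ne r$.*
2. *For $r_0\le r<N$, the three normalized vectors $P_ru_r$ are within $\kappa_r^2$ of the circle $v_r$, and their phases differ pairwise by at most $\kappa_r^2$.*
3. *The two phases of the motor differ by at most $2\kappa_N^{3/2}$. Where $E_r$ is a line, $\langle u_r,v_r\rangle>0$.*

The starting state is regular. In a regular state $u_r=v_r(\theta_r)+O(\kappa_r^{3/2})$, where $\theta_r$ is any phase of component $r$. Moreover, for $s\ne r$,

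$$\|P_su_r\|,\ |\langle u_s,u_r\rangle|=\begin{cases}O(\omega_{sr}(1))&\text{if } r,s\text{ are linked},\\O(\omega_{sr}(3/2))&\text{otherwise}.\end{cases}\tag{6}$$

Indeed, $P_su_r$ involves only the $u_{lr}$ with $l$ equal or linked to $s$. The second bound follows from (5) and $|\langle u_s,u_r\rangle|\le\sum_l\|u_{ls}\|\|P_lu_r\|$.

### 3.3 Motion of the Gears

Let $\hat M_{sr}$ be the $E_s$-part of column $r$ of $\hat{\mathbf M}$, and let $g_r=\mathcal G_r(\cdot,b_r,c_r)$. The normalized errors of a step are

$$\Delta_{sr}=\frac{\hat M_{sr}-\rho_s\mathcal G_s(\cdot,b_r,c_r)}{\rho_r},\qquad\Delta'_{sr}=\frac{\rho_s}{\rho_r}\big(\hat\Gamma_{sr}-\Gamma_{sr}\big).$$

In a mode-1 step, $\zeta=\Delta_{NN}/g_N$ is a ratio of complex numbers. Define the *kick* $\chi=\arg(1+\zeta)$ if $|\Delta_{NN}|\le\kappa_N^{3/2}$, and $\chi=0$ otherwise. We need two conditions on a step taken from a regular state.

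**C1**. With probability at least $1-8^{-N}$ the step is *good*. This means that $\|\Delta_{sr}\|\le\omega_{sr}(3/2)$ and $|\Delta'_{sr}|\le\omega_{sr}(2)$ for all $s,r$, and that both are at most $\kappa_N^{7/2}$ for equal or linked $s,r\in[r_0,N]$. The last bound is not required of $\Delta_{NN}$ in mode 1.

**C2**. In mode 1, $\frac12w_N\,\mathbb E\chi\in[0.99,1.01]$ and $\mathbb E\chi^2=O(1/w_N)$.

Lift the phases to real numbers along the run. Between sweeps, let $\Theta_r$ be two thirds of the mode-3 phase of gear $r$ plus one third of its mode-2 phase. Let $\Theta_N$ be the mode-2 phase of the motor. For $r_0\le r<N$, define the *twist* and *torque* of link $r$ by

$$\psi_r=\Theta_{r+1}-2\Theta_r,\qquad F_r=K_r\sin2\psi_r,\qquad K_r=2^r\rho_r\rho_{r+1}(\kappa_r\gamma_r)^3\in[r^2/40,\,r^2].$$

Put $F_{r_0-1}=2\sin\Theta_{r_0}$ and $F_N=0$. Finally, let $\mu_r=\frac54w_r$ for $r<N$ and $\mu_N=\frac12w_N$.

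**Lemma 3.3** (Gear Equation). *A good step preserves regularity, and the new column $r$ has norm $\rho_r(1+O(\kappa_r^{3/2}))$. A sweep of good steps changes $\Theta_r$ to $\Theta_r^+$, where*

$$\mu_r(\Theta_r^+-\Theta_r)=F_r-F_{r-1}+\mathbf 1_{r=N}\,\mu_N\chi+O(r^{-2}).\tag{7}$$

*Proof.* Put $Z_{sr}=\hat M_{sr}/\rho_r$ and $\mathbf I+\mathbf D=\mathrm{diag}(\rho)\,\hat{\mathbf\Gamma}\,\mathrm{diag}(\rho)^{-1}$. The new column $r$ is $\rho_r\sum_sU_{sr}$, where $\mathbf U=\mathbf Z(\mathbf I+\mathbf D)^{-1}$. By (5) and (6),

$$Z_{sr}=\mathbf 1_{s=r}\,g_r+\Delta_{sr}+O(\omega_{sr}(2)),\qquad D_{sr}=O(\omega_{sr}(2)).$$

The Neumann series converges by (5), and gives

$$U_{sr}=Z_{sr}-D_{sr}g_s+O\Big(\sum_l\omega_{sl}(3/2)\,\omega_{lr}(2)\Big),$$

where the second term is absent for $s=N+1$. For large $r_0$ it follows that $\|U_{sr}\|\le1.5\,\omega_{sr}(3/2)$ when $s\ne r$, and that $\|\sum_sU_{sr}\|=1+O(\kappa_r^{3/2})$. This proves the claim about norms, part 1 of regularity, and the positivity in part 3.

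For $r\ge r_0$, projecting onto $E_r$ gives

$$P_r\sum_sU_{sr}=g_r+\Delta_{rr}+\sum_{s\text{ linked to }r}\frac{\rho_s}{\rho_r}P_r\big[\mathcal G_s(\cdot,b_r,c_r)-\Gamma_{sr}g_s\big]+O(\kappa_r^{7/2}).\tag{8}$$

Each term of the last sum contains three overlaps of size $O(\kappa_r)$. The sum is therefore $O(\kappa_r^3)$. Replacing each column and each $g_s$ in it by the corresponding vector $v_l(\Theta_l)$ changes it by $O(\kappa_r^{7/2})$.

After this replacement, take the inner product with $v_r'$. In mode 3 it vanishes, because $P_sv_r'=0$. In modes 1 and 2, the vectors $P_sv_r'$ and $P_sv_r$ are perpendicular vectors of one $y$- or $z$-plane, while the mode-3 column projects to the $x$-axis. So the term $\mathcal G_s(v_r',b_r,c_r)$ vanishes. By (4), the remaining terms contribute $F_r/w_r$ for $s=r+1$ and $-F_{r-1}/w_r$ for $s=r-1$. The load, which has size $O(\kappa_{r_0}^3)$, contributes $-F_{r_0-1}/w_{r_0}$ in modes 1 and 2 and nothing in mode 3.

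Now apply Lemma 3.1 to $g_r$ with $\delta=\kappa_r^2$. The new distance of gear $r$ from its circle is at most $\frac23\kappa_r^2+O(\kappa_r^3)$. Its new phase is the mean of the other two phases plus $O(\kappa_r^{7/2})$, with the additional term $\frac35(F_r-F_{r-1})/w_r$ in modes 1 and 2, since $\|v'\|^2=5/3$. This proves part 2.

Under pure averaging, twice the latest phase plus the previous phase is invariant. Each of the two additional terms therefore enters $\Theta_r$ with coefficient $2/3$. Since $w_r\kappa_r^{7/2}=r^{-2}$, we obtain (7) for $r<N$.

For the motor, $g_N$ has exactly the phase of the other planar column. By (8), each of the first two steps adds $-F_{N-1}/w_N+O(\kappa_N^{7/2})$ to that phase, and the first also adds $\chi$. This gives part 3 and (7) for $r=N$. $\square$

**Theorem 3.4.** *Suppose C1 and C2 hold at every regular state. Then, with probability at least $1-2^{-R}$, we have $f_t\ge f_0+0.3\cdot2^{-r_0}$ for all $t$ with $10R^{26}2^R\le t\le4^R$.*

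*Proof.* Stop the process at the first step that is not good. Apply (3) to the centered kicks with $y=10N$, and take a union bound over all intervals of sweeps. Together with C1, this shows that with probability at least $1-2^{-R}$ all steps up to sweep $4^R$ are good, and every interval of $L$ sweeps satisfies

$$\Big|\sum(\chi-\mathbb E\chi)\Big|=O\big(\sqrt{LN/w_N}+N^{-11}\big).\tag{9}$$

Here the expectations are conditional on the past. The rest of the proof is deterministic.

*The gears do not slip.* Define $\bar\psi_r\in(0,0.011)$ by $K_r\sin2\bar\psi_r=r^2/2000$. We show by induction on time that $|\psi_r|\le\bar\psi_r$. We treat the upper bound, the lower one being symmetric.

For $r\le N-2$, the main term for the new twist given by (7) is increasing in $\psi_r$, $F_{r-1}$ and $F_{r+1}$. The new twist is therefore at most

$$\bar\psi_r+\frac{2r+1}{2000\mu_{r+1}}-\frac{2(2r-1)}{2000\mu_r}+O\Big(\frac1{r^2w_r}\Big)<\bar\psi_r .$$

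For the last link, consider the twists at which $F_{N-1}$ is at least two thirds of its allowed maximum. They form an interval of length $\Omega(1)$. On this interval, (7) and C2 bound the increment of $\psi_{N-1}$ by $\chi-\mathbb E\chi-\Omega(N^2/w_N)$. By (9), a stay of any length in the interval raises $\psi_{N-1}$ by at most $O(1/N)$. Single increments are $o(1)$, so the interval is never crossed.

*The first gear turns.* Let $W=\sum_{r\ge r_0}\mu_r2^{r-r_0}$ and $Y=W^{-1}\sum_{r\ge r_0}\mu_r\Theta_r$. Then $N^{26}2^{R-3}\le W\le N^{26}2^R$, and the bounds on the twists give $|Y-\Theta_{r_0}|\le0.011$. When we sum (7) over $r$, the torques of the links cancel:

$$W(Y^+-Y)=\mu_N\chi-2\sin\Theta_{r_0}+O(1/r_0).$$

With $\chi$ replaced by $\mathbb E\chi$, the right side exceeds $0.1$ for $Y\in[-0.1,0.4]$ and is below $-0.1$ for $Y\in[0.7,0.8]$. By (9), the replacement costs at most $L/20+O(N^{27})=L/20+o(W)$ over any $L$ sweeps. Hence $Y$ stays in $[-0.1,0.8]$, reaches $0.4$ within $9W\le10R^{26}2^R$ sweeps, and then stays above $0.35$. From then on $\Theta_{r_0}\in[0.3,0.9]$.

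*The loss rises.* Write the model as $\sum_r\lambda_r\mathcal X_r$ with unit rank-one tensors $\mathcal X_r$, so that $\lambda_r=\rho_r(1+O(\kappa_r^{3/2}))$. Then

$$f=\|\mathcal T\|^2+\sum_r\big(\lambda_r-\langle\mathcal T,\mathcal X_r\rangle\big)^2-\sum_r\langle\mathcal T,\mathcal X_r\rangle^2+\sum_{r\ne s}\lambda_r\lambda_s\langle\mathcal X_r,\mathcal X_s\rangle .$$

We compare this with its starting value, up to an error $O(\sum_{r\ge r_0}\rho_r^2\kappa_r^{7/2})=O(r_0^{-2}2^{-r_0})$.

- The background contributes only to the error, and by (6) so do the unlinked pairs.
- The first sum is nonnegative, and is within the error at the start.
- For linked pairs, $\langle\mathcal G_s,\mathcal X_r\rangle$ is $O(\kappa_r^3)$ and is independent of the phases up to $O(\kappa_r^{7/2})$.
- By (4), $\langle\mathcal X_r,\mathcal X_{r+1}\rangle=-(\kappa_r\gamma_r)^3\cos^2\psi_r+O(\kappa_r^{7/2})$. The main term is smallest at the start.
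- Apart from the load, $\langle\mathcal G_r,\mathcal X_r\rangle$ starts at $1$ and stays close to $1$. It is at most $1+O(\kappa_r^4)$ by Lemma 3.1, and at most $1$ for $r\in\{0,N\}$.

What remains is the load, which gives

$$f-f_0\ge8\cdot2^{-r_0}(1-\cos\Theta_{r_0})-O(r_0^{-2}2^{-r_0})\ge0.3\cdot2^{-r_0}.\qquad\square$$

## 4 Error Accumulation in Sampled ALS

It remains to show that sampling supplies the kick. The sampling noise has mean zero, but its radial and tangential parts in the motor's plane are correlated. The *direction* of the new column is therefore biased.

### 4.1 Lower Bound for SPALS

**Theorem 4.1.** *Fix $\beta\in(0,1)$, and either choice of $q$ and of $\hat{\mathbf\Gamma}$. There is a constant $C_0$ such that the following holds for all $R\ge C_0$ and $m\ge C_02^R$. For some $\mathcal T\in\mathbb R^{n\times n\times n}$ with $n\le3m^4$ and some rank-$R$ starting point, with probability at least $1-2^{-R}$,*

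$$f_t\ge f_0+\frac{2^R}{100\,m}\|\mathcal T\|^2\qquad\text{for all } t\text{ with }10R^{26}2^R\le t\le4^R.$$

*Proof.* Omit the idle component and take $J^2=8\beta m2^{-N}$. For large $C_0$ we have $J\ge1$ and $m\ge2^N$. For large $r_0$, the ratio $\|\mathcal T\|^2/J^2$ is within $0.001$ of $1$. The claim then follows from Theorem 3.4 once we check the two conditions.

*Condition C1.* Let $\mathcal T^{(s)}$ consist of the $E_s$-parts $\mathbf t^{(s)}_\alpha$ of the fibers. The spaces $E_s$ are nearly orthogonal, so $\|\mathbf t^{(s)}_\alpha\|\le2\|\mathbf t_\alpha\|$. The vector $\hat M_{sr}$ is an average of $m$ independent copies of $X_{\alpha r}\mathbf t^{(s)}_\alpha/p_\alpha$. By (1) and (2), these have norm $O(N\|\mathcal T\|)$, and their second moment obeys both

$$V=O\big(N^2\|\mathcal T^{(s)}\|^2\big)\qquad\text{and}\qquad V=O\Big(\|\mathcal T\|^2\sum_{\alpha:\,\mathbf t^{(s)}_\alpha\ne0}X_{\alpha r}^2\Big).\tag{10}$$

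Apply (3) with $y=3N$. Its second term contributes $O(N^22^{-N})=O(N^{-24}\rho_N^2)$ to $\hat M_{sr}$, and the mean of the background contributes at most $m^{-3/2}$. Both are negligible, since C1 allows each $\hat M_{sr}$ an error of $\Omega(N^{-12}\rho_N^2)$. For the first term of (3), note that $\|\mathcal T\|\sqrt{N/m}=o(\rho_N\kappa_N^{3/2})$. There are three cases.

- If $s<N$ and $|s-r|\le1$, the first bound in (10) makes $\Delta_{sr}$ exponentially small in $N$.
- If $s\ge N$ and $r=N$, the second bound gives $\Delta_{sr}=o(\kappa_N^{3/2})$. In modes 2 and 3, the $E_N$-part of $\mathcal B$ has norm at most $2\|\mathcal B\|_\sigma$, because two of its modes have dimension at most two. There the first bound makes $\Delta_{NN}$ exponentially small.
- Otherwise the blocks supporting $\mathcal T^{(s)}$ do not include $I_r$, and $b_r,c_r$ have norm $O(\omega_{sr}(1))$ on them. The second bound and (5) give a contribution $o(\kappa_N^{3/2})\,\omega_{sr}(2)$ to $\Delta_{sr}$.

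For a sampled Gram matrix, the summands of $\hat\Gamma_{sr}$ are $O(N^2)$ by (2). All its errors are thus exponentially small, which suffices for equal or linked indices. For $s\ne r$, the second moment is $O(N^2\sum_\alpha|X_{\alpha s}X_{\alpha r}|)=O(N^2\omega_{sr}(1)^2)$. Since $\omega_{sr}(1)^2\ge N^{10}/m$, the error is $o(\omega_{sr}(1)^2)$, and (5) gives $|\Delta'_{sr}|\le\omega_{sr}(2)$. A union bound over $s,r$ proves C1.

*Condition C2.* Let $\theta$ be the phase of $b_N$, and regard the $\mathbf t^{(N)}_\alpha$ as complex numbers. Up to exponentially small terms, $\mathbb E\zeta=0$ and

$$\mathbb E\zeta^2=\frac1{m\rho_N^2g_N^2}\sum_{\alpha\in I_N\times I_N}\frac{X_{\alpha N}^2\,(\mathbf t^{(N)}_\alpha)^2}{p_\alpha},\qquad g_N=(1+o(1))e^{i\theta}.\tag{11}$$

On these rows the background dominates uniformly, so $\|\mathbf t_\alpha\|=(1+o(1))J/h$ and $(\mathbf t^{(N)}_\alpha)^2=(-ie^{2i\phi_j}+o(1))J^2/h^2$. The array $(X_{\alpha N}^2)$ is within $o(1)$ in $\ell_1$ of $(2\cos^2(\theta-\phi_j)/h^2)$.

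By (6), the Gram matrices of $\mathbf X$ and of the factors are $\mathbf I+O(\kappa_{r_0})$. Leverage scores therefore equal squared row norms up to a factor $1+O(\kappa_{r_0})$. In particular $q(I_N\times I_N)=O(1/R)$, so dropping the term $q_\alpha$ from $p_\alpha$ changes (11) by $o(1/w_N)$. The average of $2\cos^2(\theta-\phi_j)e^{2i\phi_j}$ over $j$ is $e^{2i\theta}/2$. Hence

$$\mathbb E\zeta^2=\Big(-\frac i2+o(1)\Big)\frac{\|\mathcal T\|^2}{\beta m\rho_N^2}=\frac{-4i+o(1)}{w_N}\cdot\frac{\|\mathcal T\|^2}{J^2}.$$

Also $\mathbb E|\zeta|^2=O(1/w_N)$ by (10). By (3), the truncation in the definition of $\chi$ changes these moments by exponentially small amounts. Now C2 follows from $\arg(1+\zeta)=\mathrm{Im}(\zeta-\zeta^2/2)+O(|\zeta|^3)$. $\square$

**Corollary 4.2** (Linear Accumulation). *For all large $t$ and all $m\ge t$, there is an instance of rank at most $\log_2t$ on which SPALS has*

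$$f_t-f_0=\Omega\Big(\frac t{m\log^{26}t}\Big)\|\mathcal T\|^2$$

*with probability tending to one as $t\to\infty$. On every instance of such rank, $\mathbb Ef_t-f_0\le O(t\log t/m)\|\mathcal T\|^2$. For all large $m$, there is also an instance of rank $O(\log m)$ on which the loss rises by $\Omega(\|\mathcal T\|^2)$ within $O(m\log^{26}m)$ sweeps, with probability $1-O(1/m)$.*

*Proof.* For the first claim, take the largest $R$ with $10R^{26}2^R\le t$. The second is Proposition 2.1. For the third, take $R=\lfloor\log_2(m/C_0)\rfloor$. $\square$

In the last instance, $m$ matches the sample size $\Theta(R^2\log n/\epsilon^2)$ prescribed in [5] for an $\epsilon$ that is exponentially small in $R$. The accumulated error is nevertheless a constant fraction of $\|\mathcal T\|^2$.

### 4.2 Extension to Pure Leverage Score Sampling

When $\beta=0$, the leverage of the motor would cancel the factor $X_{\alpha N}^2$ in (11), and the bias would disappear. The idle component prevents this cancellation.

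**Theorem 4.3.** *Let $\beta=0$, with either choice of $q$ and of $\hat{\mathbf\Gamma}$. There is a constant $C_0$ such that the conclusion of Theorem 4.1 holds for all $R\ge C_0$ and $m\ge2^{C_0R}$. In particular, CP-ARLS-LEV and STS-CP obey the first lower bound of Corollary 4.2 for $t\le m^{1/C_0}$.*

*Proof.* Include the idle component. Let $\nu=1/R$ for exact scores and $\nu=2/R^2$ for product scores, and take

$$J^2=\frac{4\nu m2^{-N}}{2/\sqrt3-1}.$$

Then $\|\mathcal T\|^2=(1+o(1))J^2$, and it again suffices to check C1 and C2.

Call a row in $I_N\times I_N$ *typical* if the corresponding entries of $b_0$ and $c_0$ both have magnitude at least $1/(2\sqrt h)$. These columns are within $O(1/\rho_0)$ of $v_0$. So only a fraction $O(\rho_0^{-2})$ of these rows are atypical, and $\mathcal B$ has norm $O(J/\rho_0)$ on them.

On typical rows $p_\alpha=\Omega(\nu/h^2)$. For the background on these rows, the bounds in the previous proof therefore hold with $\|\mathcal T\|^2$ replaced by $J^2/\nu=\Theta(m2^{-N})$. They give the estimates required by C1 for $s\ge N$, with $r=0$ treated like $r=N$. The parts $u_{0r}$ add only $O(1/\rho_0)$ to the norms of the other columns on $I_N$, which is negligible.

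The other sampling errors are controlled by (2) alone.

| Source of error | Root mean square | Allowed by C1, at least |
|---|---|---|
| The tensors $\rho_s\mathcal G_s$ and the $E_0$-part of $\mathcal B$ | $O(N\rho_0/\sqrt m)$ | $2^{-O(N)}/\rho_0$ |
| The rest of $\mathcal B$ on atypical rows | $O(N/\rho_0)$ | $2^{-O(N)}$ |
| Entries of $\hat{\mathbf\Gamma}$ | $O(N/\sqrt m)$ | $2^{-O(N)}/\rho_0^2$ |

In each row of the table the ratio is at most $2^{O(N)}m^{-1/8}$. Chebyshev's inequality proves C1 when $C_0$ is large. These errors also change the first two moments of $\zeta$ negligibly, so in (11) we may keep only the background on typical rows.

Let $\sigma_j=2\cos^2(\theta-\phi_j)$. On $I_N$, the columns other than $0$ and $N$ have total squared norm $o(1)$. Hence $h^2p_\alpha/\nu$ equals $(1+O(\kappa_{r_0}))(1+\sigma_j)$, up to an error whose average absolute value is $o(1)$. It is bounded below on typical rows. The average over $j$ of $\frac{\sigma_j}{1+\sigma_j}e^{2i(\phi_j-\theta)}$ is within $o(1)$ of

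$$\frac1{2\pi}\int_0^{2\pi}\frac{1+\cos\phi}{2+\cos\phi}\,e^{i\phi}\,d\phi=\frac2{\sqrt3}-1 .$$

So (11) gives $w_N\mathbb E\zeta^2=-4i+O(\kappa_{r_0})+o(1)$, and C2 follows as before. $\square$

## 5 Related Works

Sampled ALS has mostly been analyzed one step at a time. After SPALS [5], Battaglino, Ballard and Kolda [1] studied uniform sampling with random mixing, and Larsen and Kolda [11] proved relative-error bounds for product scores. Malik [13] removed the exponential dependence on the tensor order, and exact samplers appear in [14, 2]. Theorem 4.3 shows that exact scores and relative-error guarantees do not stop accumulation.

The closest work on whole runs is by Gittens, Aggour and Yener [6]. They prove a sublinear convergence rate for a proximally regularized sketched ALS and propose to adapt the sketch size. Errors are known to be damped in other settings. Exact ALS contracts near a nondegenerate minimizer [17], and the noisy matrix power method is stable when the noise is small relative to the spectral gap [8]. There is no conflict with our results, because our tensors depend on $m$ and their restoring force is very weak. We know of no earlier lower bound on the increase of the loss under sampled ALS.

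Two ideas in the construction come from elsewhere. State-dependent noise of mean zero can do work against a load, as in the theory of Brownian motors [4, 16]. Related drifts along manifolds of minimizers are studied in [9, 3, 12], and [18] gives examples in which stochastic gradient descent converges to a local maximum. Repeated angle doubling as a source of exponentially long valleys is the idea behind Nesterov's Chebyshev–Rosenbrock function [7].

Our contribution is to realize both mechanisms inside unmodified sampled ALS, with the gears at geometrically decreasing scales. The smallest component is barely larger than the noise, so it turns at nearly constant speed. This is what makes the rate of accumulation nearly optimal.

## 6 Discussion

Summing the one-step error bounds of SPALS is essentially the best possible worst-case analysis. This holds even though its steps are unbiased and every factor is recomputed in every sweep. A general guarantee for the last iterate of a long run therefore needs a sample size that grows with the run, or a safeguard that monitors the fit.

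The tensors and starting points are designed for the purpose, the constants are large, and the exponent 26 has not been optimized. We make no claim about typical data or random initialization, and we report no experiments. For $\beta=0$ we prove linear accumulation only up to $t=m^{1/C_0}$. Whether pure leverage score sampling can lose a constant fraction of $\|\mathcal T\|^2$ in $\tilde O(m)$ sweeps remains open, as does the worst-case rate at a fixed rank.
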